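# Constant-factor approximations for the One-Warehouse Multi-Retailer problem with a capacitated warehouse and nonnegative echelon holding costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the deterministic One-Warehouse Multi-Retailer (OWMR) problem when the orders of the warehouse have hard capacities. Assuming that stock is never cheaper to hold at a retailer than at the warehouse, we give a polynomial-time constant-factor approximation that violates no capacity. The procurement costs of the warehouse may be arbitrary nondecreasing, time-varying functions. Each retailer has either a stationary subadditive cost with a constant capacity, or time-varying fixed costs without a capacity.

The method extends to distribution trees with a capacitated source and uncapacitated orders at stationary fixed costs elsewhere. If the linear holding rates do not decrease downstream and take at most $L$ values on each path from the source, the guarantee is $O(L)$, whatever the depth. In contrast, a three-echelon network with capacities at the source and at the depots is as hard to approximate as set cover, even with stationary costs and capacities.

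*Key words:* approximation algorithms, multi-echelon inventory, hard capacities, knapsack-cover inequalities

---

## 1. Introduction

In the OWMR problem, a warehouse buys a product and ships it to retailers, which must meet known demands over a finite horizon. Every location pays for its orders and for its stock, and the total cost is to be minimized. When the warehouse cannot keep stock, one obtains the *Joint Replenishment Problem* (JRP). An algorithm has *guarantee* $\theta$ if it runs in polynomial time and returns a feasible policy of cost at most $\theta$ times the optimum.

This paper concerns a warehouse that can obtain only a limited quantity in each period, as a plant does. Such a limit makes the retailers compete. A large order at one retailer must be prepared over many periods, and it may leave too little for the others. Policies computed separately for the retailers can therefore be jointly infeasible.

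**Literature Review.** The uncapacitated problem is NP-hard (Arkin et al. 1989), and Levi et al. (2008b) gave a 1.8-approximation. Gayon et al. (2017) obtained a guarantee of 2 by recombining single-echelon policies. Their method allows nonlinear holding costs, truckload costs, and constant capacities at *W-retailers*, where holding is at least as expensive as at the warehouse. Hu et al. (2020) treat concave batch costs, and Stauffer (2018) treats uncapacitated trees with a guarantee linear in the depth. Truckload models, like the aggregation model of Lu et al. (2026), have soft capacities: several batches may be sent at once.

For a hard capacity at the source, van Hoesel et al. (2005) solve serial systems with a constant capacity. Levi et al. (2008a) and Li (2017) give guarantees of 2 and 10 for multi-item lot sizing with constant and time-varying capacities, respectively. In these two models the items have no ordering costs of their own. Gayon et al. (2017, §6) leave open how to combine such costs with a warehouse capacity, and observe that their method fails even when all retailers are W-retailers. We know of no published constant guarantee for that case.

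**Contributions of this work.** We prove four results.

1. When all retailers are W-retailers, the OWMR problem has a guarantee of 648 for arbitrary nondecreasing warehouse procurement costs, including time-varying hard capacities (Theorem 1). Holding costs may be nonlinear. The retailers' procurement costs must satisfy (R1) or (R2) of §2.
2. The JRP with a constant hard capacity, arbitrary stationary item costs and a common holding rate has a guarantee of 433 (Theorem 2).
3. Consider a distribution tree with a capacitated source, uncapacitated orders at stationary fixed costs elsewhere, and linear holding rates that do not decrease downstream. It has a guarantee of $1441L$, where $L$ is the largest number of distinct rates on a path from the source (Theorem 3).
4. Logarithmic hardness appears if intermediate depots are also capacitated, or if both the capacities and the fixed costs of the retailers vary over time (Theorem 4).

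The algorithms first choose a base policy for the locations below the warehouse. They then remove its excess load by buying *patches*, which postpone some shipments. We borrow the knapsack-cover inequalities of Carr et al. (2000), the separation into large and small sizes of Chakrabarty et al. (2010), and a rounding theorem of Li (2017). The two new ingredients are a rounding lemma for patches that may postpone the same goods (Lemma 2), and a decomposition of tree policies into patches whose loss does not depend on the depth (Lemma 7).

The model is in §2 and the rounding procedure in §3. We apply it to two echelons in §4 and to trees in §5. The hardness results are in §6.

**Remark.** We have not optimized the constants, and the algorithms use the ellipsoid method. Apart from Theorem 2, we do not settle the case of retailers that hold stock more cheaply than the warehouse.

## 2. Model and notation

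There are $T$ periods, a warehouse $0$, and retailers $1,\dots,N$ with integer demands $d^i_t\ge0$. A policy specifies integer orders $q^i_t\ge 0$, which are delivered immediately. It is feasible if the end-of-period stocks $\ell^i_t$, initially zero, are never negative.

Location $i$ pays $p^i_t(q^i_t)+h^i_t(\ell^i_t)$ in period $t$. These functions are nondecreasing, vanish at zero, and can be evaluated in polynomial time. They may take the value $+\infty$, which is how capacities are expressed. We assume that some policy has finite cost. By monotonicity, we consider only policies that end with no stock.

**Holding costs.** We assume that gathering all stock at the warehouse never increases the holding cost:

**(H)** $\;h^0_t\big(\sum_{i=0}^N \ell^i\big)\le\sum_{i=0}^N h^i_t(\ell^i)$ for all $t$ and all $\ell^0,\dots,\ell^N\ge0$.

For linear costs, (H) means $h^i_t\ge h^0_t$. It also holds whenever $h^0_t$ is subadditive and $h^i_t\ge h^0_t$, which is the level dependent model of Gayon et al. (2017) with W-retailers only.

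**Procurement costs.** Nothing more is required of $p^0_t$. Each retailer satisfies one of two conditions.

**(R1)** $p^i_t=p^i$ is stationary and is finite exactly on $[0,C^i]$, where $C^i\le\infty$. Moreover, $p^i(q+q')\le p^i(q)+p^i(q')$ whenever $q+q'\le C^i$.

**(R2)** $p^i_t(q)=K^i_t$ for all $q>0$. In this case we set $C^i=\infty$.

**Policies.** Let $D^i(t)$ be the cumulative demand of retailer $i$, let $D(t)=\sum_iD^i(t)$, and let $D=D(T)$. For a policy $\pi$, let $X^i(t)$ be the cumulative quantity ordered by location $i$, and let $X(t)$ be the cumulative quantity shipped from the warehouse.

We write $\mathcal K_0,\mathcal H_0$ for the procurement and holding costs of the warehouse, and $\mathcal K_R,\mathcal H_R$ for those of all other locations. Their sum is $\mathscr C(\pi)$, with optimum $\mathscr C^*$. The *echelon holding cost* of the warehouse is
$$\mathcal G(\pi)=\sum_t h^0_t\big(X^0(t)-D(t)\big).$$
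We always have $\mathcal H_0\le\mathcal G$, and (H) gives $\mathcal G\le\mathcal H_0+\mathcal H_R$.

## 3. The patching algorithm

In this section, the rest of the network matters only through the times at which goods leave the warehouse. The total demand is divided into *demand points* $j$ of sizes $d_j$. A *departure function* $\tau$ assigns a period to each point, and we put
$$X_\tau(s)=\sum_{j:\tau(j)\le s}d_j.$$

### 3.1. The warehouse as a covering problem

We replace the cost functions of the warehouse by *blocks* $o$, each with a size $a_o$ and a cost $c_o$. Every period has capacity blocks and storage blocks. For $0\le t\le s\le T$, let $O(t,s)$ consist of the storage blocks of period $t$ (none if $t=0$) and the capacity blocks of periods $t+1,\dots,s$.

For a set $Y$ of blocks, write $a(Y)$ and $c(Y)$ for its total size and cost. The pair $(\tau,Y)$ is *admissible* if
$$a(Y\cap O(t,s))\ge X_\tau(s)-D(t)\qquad\text{for all }0\le t\le s\le T. \tag{1}$$

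**Lemma 1.** *One can construct blocks in polynomial time so that the following hold.*

*(a) From an admissible pair $(\tau,Y)$, one can compute warehouse orders with $X^0\ge X_\tau$ and $\mathcal K_0+\mathcal G\le c(Y)$.*

*(b) If a feasible policy $\pi$ of finite cost satisfies $X\ge X_\tau$, then some admissible pair $(\tau,Y)$ has $c(Y)\le4(\mathcal K_0+\mathcal G)(\pi)$.*

The proof is in Appendix A.

### 3.2. Patches

Fix a *base* departure function $\tau$. A *patch* $P$ has an interval of periods $I_P$, a cost $c_P$, and weights $0\le w_P(j)\le d_j$. We require two properties:

- its *size* $a_P=\sum_jw_P(j)$ is a power of two, possibly fractional;
- every point $j$ in the support of $w_P$ has $\tau(j)\le\min I_P$.

Applying $P$ postpones every point of its support to period $\max I_P+1$, unless the point already departs later. If a set of patches turns $\tau$ into $\tau'$, its *saving* in period $s$ is
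$$\sigma(s)=X_\tau(s)-X_{\tau'}(s)=\sum_{j:\ \tau(j)\le s<\tau'(j)}d_j.$$

A patch saves at least $a_P$ throughout $I_P$. Savings need not add up, because supports may overlap. The next lemma handles this with a simple observation: if overlaps spoil much of a fractional solution, then much has already been saved.

We use two published rounding results. In both, objects $e$ have sizes $a_e$, costs $c_e\ge0$ and fractional values $x_e\ge0$, and the selection takes polynomial time.

**Fact A** (Chakrabarty et al. 2010, Theorem 3). *Let the objects be intervals, and let some points $s$ have requirements $\rho_s$. Suppose that, for each such $s$, the intervals containing $s$ with size at least $\rho_s$ have total value at least 1. Then one can select intervals of cost at most $2\,c\cdot x$ that include one such interval for each $s$.*

**Fact B** (Li 2017, Theorem 2.2). *Let the objects be linearly ordered, with all $x_e<1$, and let some intervals $I$ of objects have requirements $\rho_I>0$. Suppose that $\sum_{e\in I}\min\{a_e,\rho_I\}x_e\ge10\rho_I$ for each of them. Then one can select objects of cost at most $c\cdot x$ whose total size in each $I$ is at least $\rho_I$.*

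**Lemma 2 (Overlapping patches).** *Let $x\ge0$ be a vector on patches such that*
$$\sum_{P:\,s\in I_P}w_P(j)\,x_P\le d_j\qquad\text{for all }j,s. \tag{2}$$
*Let some periods $s$ have requirements $\rho_s>0$ with $\sum_{P:s\in I_P}\min\{a_P,\rho_s\}x_P\ge21\rho_s$. Then one can select patches of cost at most $3\,c\cdot x$ with $\sigma(s)\ge\rho_s$ in all these periods. The running time is polynomial in the input length and in $\sum_Px_P$.*

*Proof.* Fact A deals, at cost $2\,c\cdot x$, with the periods $s$ in which the patches of size at least $\rho_s$ have total value at least 1. Let $m_a(s)$ be the total value of the patches of size $a$ whose interval contains $s$. Every remaining period with a requirement satisfies
$$\sum_{a<\rho_s}a\,m_a(s)\ge20\rho_s. \tag{3}$$
We treat these periods with a second, separate selection. Taking the union of the two selections can only increase the savings.

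*Layers.* Fix a size $a$ and consider the patches of that size. Call *domain* the set of periods in which their remaining value is at least 2. By lowering coordinates one at a time, find a minimal vector, below the remaining one, that still has value at least 2 in every period of the domain. Call it a *layer*, subtract it, and repeat until the domain is empty.

By minimality, the interval of every patch used by a layer contains a period in which the layer has value exactly 2. If this interval also contains $s$, it contains the nearest such period on the left or on the right of $s$. A layer thus has value at most 4 in every period.

The domains are nested, so $s$ lies in the domains of $n_a(s)\ge(m_a(s)-2)/4$ layers of size $a$. The powers of two below $\rho_s$ sum to less than $2\rho_s$. Hence (3) gives
$$\sum_a a\,n_a(s)\ge\tfrac14(20\rho_s-4\rho_s)=4\rho_s. \tag{4}$$
There are at most $\sum_Px_P/2$ layers in all.

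*Selection.* Process the layers of all sizes in any order, and let $\tau'$ be the current departure function. A patch $P$ is *fresh* at $s\in I_P$ if
$$\sum_{j:\tau'(j)>s}w_P(j)\le a_P/2.$$
The left side is nonincreasing in $s$, so the periods at which $P$ is fresh form an interval.

Consider the periods in which the fresh patches of the current layer have value at least 1. Interval matrices are totally unimodular. We can therefore select patches, costing no more than the layer, that include a fresh one for each of these periods. Apply them and move to the next layer. The total cost is at most $c\cdot x$.

*Savings.* Fix $s$ and a layer of size $a$ whose domain contains $s$. There are two cases.

- The layer has fresh value at least 1 at $s$. Then a patch that is fresh at $s$ is applied, and $\sigma(s)$ grows by at least $a/2$. The sum of $a/2$ over these layers is at most the final $\sigma(s)$.
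- Otherwise, the patches of the layer that contain $s$ and are not fresh there have value more than 1. Each puts weight more than $a/2$ on points counted in the final $\sigma(s)$. Summing (2) over these points shows that the sum of $a/2$ over these layers is also at most $\sigma(s)$.

Thus $2\sigma(s)\ge\frac12\sum_aa\,n_a(s)$, and (4) gives $\sigma(s)\ge\rho_s$. □

### 3.3. Rounding

For a base $\tau$ and a set $A$ of blocks, define the residual requirement
$$\rho=\rho(t,s)=X_\tau(s)-D(t)-a(A\cap O(t,s)).$$
Given a constant $\gamma\ge1$, we use the following *cover inequality* whenever $\rho>0$:
$$\sum_{o\in O(t,s)\setminus A}\min\{a_o,\rho\}\,y_o+\sum_{P:\,s\in I_P}\min\{\gamma a_P,\rho\}\,x_P\ \ge\ \rho. \tag{5}$$

A family $\mathcal P$ of patches *$\gamma$-represents* a departure function $\tau^*$ if
$$\sum_{j:\ \tau(j)\le s<\tau^*(j)}d_j\ \le\ \gamma\sum_{P\in\mathcal P:\,s\in I_P}a_P\qquad\text{for all }s. \tag{6}$$

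If (6) holds and $(\tau^*,Y)$ is admissible, then the indicator vectors of $Y$ and $\mathcal P$ satisfy (5) for every $A$. Indeed, the left side of (6) is at least $X_\tau(s)-X_{\tau^*}(s)$, so (1) gives (5) without the minima. A sum of nonnegative terms that reaches $\rho$ still does so when each term is truncated at $\rho$.

**Lemma 3.** *Let $\alpha=21\gamma+12$. Suppose that $y,x\ge0$ satisfy (5) for $A=\{o:y_o\ge1/\alpha\}$, and that $\alpha x$ satisfies (2). Then one can select blocks $Y$ of cost at most $\alpha\,c\cdot y$, and patches of cost at most $3\alpha\,c\cdot x$, such that the resulting pair $(\tau',Y)$ is admissible.*

*Proof.* Select $A$, and multiply (5) by $\alpha$. Since $\min\{\gamma a_P,\rho\}\le\gamma\min\{a_P,\rho\}$, every pair $(t,s)$ with $\rho>0$ satisfies at least one of the following:

(i) the storage blocks in $O(t,s)\setminus A$ have $\sum\min\{a_o,\rho\}\,\alpha y_o\ge2\rho$;

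(ii) the capacity blocks in $O(t,s)\setminus A$ have $\sum\min\{a_o,\rho\}\,\alpha y_o\ge10\rho$;

(iii) the patches with $s\in I_P$ have $\sum\min\{a_P,\rho\}\,\alpha x_P\ge21\rho$.

Assign each pair to one such case. Among pairs that concern the same blocks, or the same period in case (iii), keep one with the largest $\rho$.

In case (i), take the blocks in increasing order of $c_o/\min\{a_o,\rho\}$ until their truncated sizes reach $\rho$. These sizes total less than $2\rho$. As $\alpha y_o<1$ outside $A$, the cost is at most that of $\alpha y$ on the storage blocks of this period outside $A$.

Apply Fact B to case (ii), with the blocks ordered by period, and Lemma 2 to case (iii). Every residual requirement is then met. Finally, $c_o\le\alpha c_oy_o$ for $o\in A$. □

**Finding a point to round.** We use the ellipsoid method in the manner of Carr et al. (2000). Consider a polytope in the unit cube, defined by inequalities of polynomial encoding length and containing an integer point. Suppose that a polynomial-time test either *accepts* a given point or returns a violated valid inequality.

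Add the constraint that a linear objective is at most $\beta$. The ellipsoid method then either reaches an accepted point of value at most $\beta$, or proves that the restricted polytope is empty (Grötschel et al. 1988). Let $\Delta$ be a common denominator of the objective coefficients. A binary search for $\beta$ among the multiples of $1/\Delta$ yields an accepted point whose value is at most that of every integer point of the polytope.

## 4. The capacitated OWMR problem

### 4.1. Decomposition into lots

Following Bitran and Yanasse (1982) and Gayon et al. (2017), we smooth the demand of each capacitated retailer:
$$\bar D^i(t)=\max_{s\ge t}\{D^i(s)-(s-t)C^i\}.$$
If $C^i=\infty$, set $\bar D^i=D^i$. The increments $\bar d^i_t$ lie in $[0,C^i]$. Every policy of finite cost has $X^i\ge\bar D^i\ge D^i$, so $\bar D^i(0)=0$. The demand points are the pairs $(i,t)$, with sizes $\bar d^i_t$.

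For $1\le u<v\le T+1$, the *lot* $[u,v)$ of retailer $i$ orders in period $u$ the smoothed demand of periods $u,\dots,v-1$. Its cost is
$$c^i_{uv}=p^i_u\big(\bar D^i(v-1)-\bar D^i(u-1)\big)+\sum_{t=u}^{v-1}h^i_t\big(\bar D^i(v-1)-D^i(t)\big),$$
which is nondecreasing in $v$. We discard lots of infinite cost. A partition of the horizon into lots, one partition per retailer, defines a departure function.

**Lemma 4.** *For every feasible policy $\pi$ of finite cost, there are partitions into lots whose departure function satisfies $X_\tau\le X$ and whose cost is at most $(3\mathcal K_R+\mathcal H_R)(\pi)$. The factor 3 can be replaced by 1 if all retailers satisfy (R2).*

The proof is in Appendix B.

### 4.2. The base policy

We relax partitions to vectors $z\ge0$ with
$$\sum_{u\le t<v}z^i_{uv}=1\qquad\text{for all }i,t. \tag{7}$$
For $0\le b\le t$, let
$$\lambda^i(b,t)=\sum_{b<u\le t<v}z^i_{uv}=1-\sum_{u\le b,\ v>t}z^i_{uv}.$$
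This quantity is nonincreasing in $b$ and nondecreasing in $t$. A lot $[b,b')$ is *good* if $\lambda^i(b,b'-1)\le1/\alpha$. One-period lots are good, and so are prefixes of good lots.

**Lemma 5.** *Given $z$ satisfying (7), one can compute partitions into good lots of total cost at most $\alpha\,c\cdot z$.*

*Proof.* Fix $i$, and replace every lot in the support of $z$ by its longest good prefix. For a period $t$, let $b\ge1$ be the smallest index with $\lambda^i(b,t)\le1/\alpha$. The lots that contain $t$ and start at $b$ or later have value $\lambda^i(b-1,t)>1/\alpha$. Their good prefixes still contain $t$.

Hence $\alpha z$ gives a fractional cover of the horizon by good lots. Total unimodularity gives an integral cover of no greater cost. Make this cover minimal, and cut each lot at the start of the next one. □

Given base partitions, we associate patches with lots as follows. Let $[u,v)$ start strictly inside the base lot $[b,b')$ of the same retailer. Its patch has interval $[b,u-1]$ and cost $c^i_{uv}$. Its weights are $\bar d^i_t$ for $u\le t<\min\{v,b'\}$, all scaled by one factor in $(1/2,1]$ so that their sum is a power of two. We omit the patch if these weights vanish. We set $x_P=z^i_{uv}$.

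These patches have three properties.

**(P1)** *The patches of any partitions 2-represent their departure function $\tau^*$.* Suppose that $\tau(i,t)\le s<\tau^*(i,t)$. The lot that serves $(i,t)$ under $\tau^*$ then starts strictly inside the base lot of $(i,t)$. Its patch has $s$ in its interval and gives $(i,t)$ weight at least $\bar d^i_t/2$.

**(P2)** *If the base lots are good, then $\alpha x$ satisfies (2).* The patches with $(i,t)$ in their support have total value at most $\lambda^i(\tau(i,t),t)\le1/\alpha$.

**(P3)** *After patches are applied, the retailers meet their demands, and $\mathcal K_R+\mathcal H_R$ is at most the cost of the base plus that of the patches.* Call a lot *chosen* if it belongs to the base or its patch is applied. Each point $(i,t)$ departs at the start of a chosen lot containing $t$, so it arrives in time. The order in period $u$ is at most the size of the longest chosen lot starting at $u$. The stock in period $s$ is at most $\bar D^i(v-1)-D^i(s)$, where $v$ is the largest end of a chosen lot containing $s$. Each cost incurred is thus bounded by a distinct term in the costs of the chosen lots.

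### 4.3. Performance guarantee

**Proposition 1.** *If every retailer satisfies (R1) or (R2), one can compute in polynomial time a feasible policy $\pi$ such that, for every feasible $\pi^*$,*
$$(\mathcal K_0+\mathcal G+\mathcal K_R+\mathcal H_R)(\pi)\le216\,(\mathcal K_0+\mathcal G+3\mathcal K_R+\mathcal H_R)(\pi^*).$$
*The factor 3 can be replaced by 1 if all retailers satisfy (R2). Assumption (H) is not needed.*

*Proof.* Take $\gamma=2$, so that $\alpha=54$. Consider the points $(y,z)$ of the unit cube that satisfy (7) and, for all base partitions and all sets $A$, inequality (5). Use the objective $c\cdot y+4\,c\cdot z$. By Lemmas 1(b) and 4 and property (P1), this polytope contains an integer point of value at most $4(\mathcal K_0+\mathcal G+3\mathcal K_R+\mathcal H_R)(\pi^*)$.

To test a point, first check the bounds and (7). Then compute the base of Lemma 5 and the set $A=\{o:y_o\ge1/\alpha\}$, and check the $O(T^2)$ corresponding inequalities (5). Accept the point if they all hold.

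By (P2), Lemma 3 applies to an accepted point. Lemma 1(a) and (P3) turn its output into a feasible policy with
$$\mathcal K_0+\mathcal G+\mathcal K_R+\mathcal H_R\le\alpha\,c\cdot y+\alpha\,c\cdot z+3\alpha\,c\cdot z=54\,(c\cdot y+4\,c\cdot z).$$
The search described in §3.3 completes the proof. □

**Theorem 1.** *Suppose that (H) holds and that every retailer satisfies (R1) or (R2). Then the OWMR problem with arbitrary nondecreasing warehouse procurement costs, including time-varying hard capacities, has an algorithm with guarantee 648.*

*Proof.* Apply Proposition 1 with $\pi^*$ optimal. The left side is at least $\mathscr C(\pi)$. By (H), the right side is at most $216\,(\mathcal K_0+\mathcal H_0+3\mathcal K_R+2\mathcal H_R)(\pi^*)\le648\,\mathscr C^*$. □

### 4.4. The capacitated JRP

In the capacitated JRP, at most $C$ units can be ordered per period over all items. An order in period $t$ costs $K^0_t$, plus $K^i$ for each item $i$ that it includes. The case $K^0_t=0$ is classical multi-item capacitated lot sizing.

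**Theorem 2.** *Suppose that the holding cost of each period is a nondecreasing function of the total stock, as it is when all items have the same rate. Then the capacitated JRP has an algorithm with guarantee 433.*

*Proof.* Assume $C\le D$ without loss of generality. Regard the items as retailers with $h^i_t=0$, and let $h^0_t$ be the given holding cost. Proposition 1 yields an OWMR policy with $\mathcal K_0+\mathcal G+\mathcal K_R\le216\,\mathscr C^*$.

Place the retailer orders consecutively on $[0,D]$ in chronological order, and do the same for the warehouse orders. Each unit now belongs to one item and to one warehouse order. Order it for that item in the period of that warehouse order. Since $X^0\ge X$, this is a feasible JRP policy, with the same joint costs and the same total stock.

Each period has a single capacity block, of size $C$. By (10) in Appendix A, a warehouse order in period $t$ that is not full starts at the position $X(t-1)$, which is a boundary between retailer orders. Hence every warehouse order that starts strictly inside a retailer order is full. A retailer order of size $q$ is therefore cut into at most $2+q/C$ pieces.

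The item costs thus total at most $2\mathcal K_R+\sum_iK^iD^i(T)/C$. The last sum is at most $\mathscr C^*$, because item $i$ needs at least $D^i(T)/C$ orders. □

## 5. Extension to distribution trees

**Assumptions.** The warehouse is now the *source* of a tree of any depth, and its procurement costs remain arbitrary. Every other node $v$ orders from its parent $v^-$, without a capacity, at a fixed cost $K^v$ per order. Holding costs are linear, with stationary rates $h^v\ge h^{v^-}$.

There are $n$ demand points. Point $j$ asks for $d_j$ units at a node $v_j\ne0$ in period $t_j$. We delete subtrees without demand, so every policy has $\mathcal K_R\ge\sum_vK^v$.

We first minimize $\mathcal K_0+\mathcal G+\mathcal K_R$, which is the total cost when all rates equal $h^0$.

**Schedules and base policy.** A *schedule* consists of sets of periods $S_v$ with $1\in S_v\subseteq S_{v^-}$, where $S_0=\{1,\dots,T\}$. Point $j$ travels from the source to $v_j$ within one period, namely the last period of $S_{v_j}$ not after $t_j$. This defines a departure function, with $\mathcal K_R\le\sum_vK^v|S_v|$.

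Every policy $\pi$ yields a schedule with $X_\tau\le X$ and $\sum_vK^v(|S_v|-1)\le\mathcal K_R(\pi)$. To see this, trace each order of $v$ back to a child of the source, always passing to the last order of the parent that is not later. Put the period reached into $S_v$, and add period 1. The sets are nested, and no unit of the order leaves the source after the period reached.

We relax schedules to vectors $z_{vu}\in[0,1]$, for $v\ne0$ and $u\ge2$, with $z_{vu}\le z_{v^-u}$ when $v^-\neq0$. Write $z_v(I)=\sum_{u\in I}z_{vu}$ and $K\cdot z=\sum_{v,u}K^vz_{vu}$. The base is built from the top down, much as in the tree rounding of Cheung et al. (2016).

**Lemma 6.** *One can compute a schedule $B$ with $\sum_vK^v|B_v|\le\sum_vK^v+2\alpha\,K\cdot z$ such that $z_v(I)\le1/\alpha$ for every interval $I$ of periods disjoint from $B_v$.*

*Proof.* Suppose that $B_{v^-}$ is known. Start from $b=1$. Repeatedly move to the largest $b'\in B_{v^-}\cup\{T+1\}$ such that the open interval $(b,b')$ has $z_v$-value at most $1/\alpha$. The next element of $B_{v^-}\cup\{T+1\}$ always qualifies, so we reach $T+1$. Let $B_v$ consist of the periods visited before $T+1$.

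Take an element of $B_v$ other than 1. By maximality, the open interval between its two neighbours in $B_v\cup\{T+1\}$ has value more than $1/\alpha$. Each period lies in at most two such intervals, so $|B_v|-1\le2\alpha\sum_uz_{vu}$. □

**Decomposition into patches.** Fix any schedule $B$, with departure function $\tau$. A *tree patch* is specified by periods $s_1\le s_2<u$, a power of two $a\in[1/4,D]$, and weights $w(j)\le d_j$. The weights are multiples of $a/n$, they sum to $a$, and they are supported on points with $\tau(j)\le s_1$ and $t_j\ge u$. The interval of the patch is $[s_1,s_2]$.

Call $v$ *closed* if $B_v$ has no period in $(s_2,u]$. Descendants of closed nodes are closed, and so is $v_j$ for every $j$ in the support. The patch costs $\sum K^v$, summed over the closed nodes that have a support point in their subtree.

This cost suffices to apply the patch. For each topmost closed node $v$, choose a period of $B_{v^-}$ in $(s_2,u]$. Add it to all nodes on the paths from $v$ to the support points below $v$. The result is a schedule in which the whole support departs after $s_2$. A union of schedules is a schedule, so several patches can be applied together.

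**Lemma 7.** *Let $S$ be a schedule with indicator vector $z$ and departure function $\tau^*$. Then some family of tree patches 8-represents $\tau^*$ and has an indicator vector $x$ satisfying*
$$\sum_Px_P\le T^2,\qquad c\cdot x\le2\,K\cdot z, \tag{8}$$
$$\sum_{P:\,s\in I_P}w_P(j)\,x_P\le d_j\,z_{v_j}\big((\tau(j),t_j]\big)\qquad\text{for all }j,s. \tag{9}$$

*Proof.* Fix $u\ge2$, and let $J_u=\{j:\tau(j)<\tau^*(j)=u\}$. For $s<u$, let $f(s)$ be the total size of the points of $J_u$ with $\tau(j)\le s$. This is a nondecreasing, integer-valued function.

Take each $k\ge0$ for which $\{s<u:2^k\le f(s)<2^{k+1}\}$ is a nonempty interval $[s_1,s_2]$. Set $a=2^{k-2}$ and
$$J_{uk}=\{j\in J_u:\ \tau(j)\le s_1,\ f(\tau(j))\ge2^{k-1}\}.$$
The points of $J_u$ with $f(\tau(j))<2^{k-1}$ have total size less than $2^{k-1}$. Hence $J_{uk}$ has total size more than $2a$. Rounding its sizes down to multiples of $a/n$ loses at most $a$. We can thus choose weights on $J_{uk}$ that define a tree patch with parameters $s_1,s_2,u,a$.

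We have $f(s)<8a$ on $[s_1,s_2]$. Summing over $u>s$ gives (6) with $\gamma=8$.

For fixed $u$ the intervals are disjoint, so there are at most $T^2$ patches. A point $j$ occurs only in patches with $u=\tau^*(j)$, and then $u\in S_{v_j}\cap(\tau(j),t_j]$. This proves (9).

It remains to bound the cost. Suppose that the patch for $(u,k)$ pays for $v$, and let $j$ be a support point in the subtree of $v$. Then $u\in S_{v_j}\subseteq S_v$. Let $b$ be the last period of $B_v$ not after $u$. We have $b\le s_2$ because $v$ is closed, and $b\ge\tau(j)$ because $\tau(j)\in B_{v_j}\subseteq B_v$. Therefore
$$2^{k-1}\le f(b)<2^{k+1}.$$
Since $b$ depends only on $v$ and $u$, at most two values of $k$ are possible. Each order $(v,u)$ of $S$ with $u\ge2$ is thus charged at most twice. □

**Performance guarantee.**

**Proposition 2.** *For trees of any depth, the problem of minimizing $\mathcal K_0+\mathcal G+\mathcal K_R$ has an algorithm with guarantee 1441.*

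*Proof.* Take $\gamma=8$, so that $\alpha=180$. For a schedule $B$ and a set $A$ of blocks, let $\mathrm{LP}(B,A)$ be the system (5), (8), (9) in variables $x\ge0$ indexed by the tree patches. It has polynomially many rows, and its right-hand sides are affine in $(y,z)$.

Consider the points $(y,z)$ of the unit cube with $z_{vu}\le z_{v^-u}$ for which every $\mathrm{LP}(B,A)$ is feasible. They form a polytope. Use the objective $c\cdot y+8\,K\cdot z$. By Lemmas 1(b) and 7, the polytope contains an integer point of value at most $(4\mathcal K_0+4\mathcal G+8\mathcal K_R)(\pi^*)$, where $\pi^*$ is optimal.

To test a point, first check the explicit constraints. Then compute $B$ by Lemma 6, put $A=\{o:y_o\ge1/\alpha\}$, and solve $\mathrm{LP}(B,A)$.

This system has exponentially many columns, but its dual can be separated in polynomial time. For fixed $s_1,s_2,u,a$, the price of a column is a constant, plus a multiple of $c_P$, plus a linear function of $w_P$. We minimize it by dynamic programming over the tree. The state is the number of multiples of $a/n$ placed in a subtree, which lies between 0 and $n$. A closed node is paid for exactly when its state is positive.

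The ellipsoid method therefore returns either a solution with polynomial support, or an extreme ray of the dual cone that proves infeasibility (Grötschel et al. 1988). This cone does not depend on $(y,z)$, so its extreme rays have polynomial encoding length. By Farkas' lemma, such a ray gives a valid inequality in $(y,z)$ that the tested point violates. If a solution exists, we accept the point.

At an accepted point, (9) and Lemma 6 show that $\alpha x$ satisfies (2), since $(\tau(j),t_j]$ is disjoint from $B_{v_j}$. Apply Lemma 3 and add the selected patches to $B$. Some points may then depart later than Lemma 3 requires, which preserves (1). Lemma 1(a) gives a feasible policy with
$$\mathcal K_0+\mathcal G+\mathcal K_R\le\alpha\,c\cdot y+\sum_vK^v+2\alpha\,K\cdot z+6\alpha\,K\cdot z.$$
With the search of §3.3, this is at most $8\alpha+1=1441$ times the optimum. □

**Theorem 3.** *Under the assumptions of this section, suppose that the holding rates take at most $L$ distinct values on each path from the source. Then there is an algorithm with guarantee $1441L$.*

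*Proof.* Put $e^v=h^v-h^{v^-}\ge0$. The total holding cost equals $\mathcal G+\sum_{v\ne0}e^vE^v$, where $E^v$ is the stock in the subtree of $v$, summed over all periods.

Apply Proposition 2 to the whole tree. For each $v$ with $e^v>0$, apply it also to the subtree of $v$, placed below a new source with free procurement and holding rate $e^v$. An optimal policy induces solutions to all these instances. Each node belongs to at most $L$ of them, so their optimal values sum to at most $L\mathscr C^*$.

Give each node the union of its ordering periods in the computed solutions. Route each demand point backwards from its due date, using at each node the last available order. The point then enters every node at least as late as in any computed solution containing that node.

The source orders of the first solution therefore remain feasible, with the same $\mathcal K_0+\mathcal G$. Each $e^vE^v$ is at most the holding cost in the solution for $v$. The total cost is thus at most the sum of the computed costs. □

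Rounding the rates up to powers of two gives a guarantee of $O(1+\log r)$ at any depth, where $r$ is the ratio of the largest rate to the smallest positive one.

In the proof, the auxiliary solutions can also be replaced by any single policy for the same tree with free, uncapacitated procurement at the source. A guarantee of $\theta$ for that uncapacitated problem thus gives $\theta+1441$ for the capacitated one.

## 6. Capacity constraints below the source

The next theorem shows that the restrictions below the source cannot simply be dropped.

**Theorem 4.** *There is a constant $\varepsilon>0$ such that, unless $\mathrm P=\mathrm{NP}$, neither of the following problems has an algorithm with guarantee $\varepsilon\ln T$, even with zero holding costs:*

*(a) the OWMR problem with time-varying capacities and fixed costs at all locations;*

*(b) the three-echelon problem with stationary fixed costs and constant capacities at the source and at the intermediate depots.*

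*Proof.* Set cover is NP-hard to approximate within some constant times the logarithm of the instance size (Dinur and Steurer 2014). Take sets $F_1,\dots,F_m$ whose union is $\{1,\dots,n\}$, and let $M=m+1$. We use
$$m\sum_{1\le r'<r}M^{r'}<M^r.\tag{$*$}$$

*(a)* Let $T=n+1$. In period $e\le n$, retailer $i$ orders for free, with capacity $M^e$ if $e\in F_i$ and zero otherwise. In period $T$ it has no capacity limit, a fixed cost of 1, and its only demand, $\sum_{e\in F_i}M^e$.

The warehouse orders for free and has no limit in period $T$. Its cumulative capacity through period $e\le n$ equals that of all retailers together, minus $M^e$. This sequence is nonnegative and nondecreasing.

A retailer that does not order in period $T$ must use all its earlier capacity. A retailer that does needs none of it. Thus a set of retailers ordering in period $T$ is feasible exactly when, for each $e$, its cumulative capacity through $e$ is at least $M^e$. By $(*)$, this says that the corresponding sets form a cover.

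*(b)* We first allow time-varying capacities. Let $T=mn+1$, and give period $t\ge2$ the *rank* $r=T+1-t$. Rank $r=(k-1)n+e$ belongs to round $k\in\{1,\dots,m\}$ and to element $e\in\{1,\dots,n\}$. Put $\Lambda=\sum_{r=1}^{mn}M^r$. The network is as follows.

- The source has capacity $M^r$ at rank $r$, and $(m-1)\Lambda$ in period 1.
- Depot $i$ has capacity $M^r$ at rank $r$ if the element of $r$ lies in $F_i$, and zero otherwise. Its capacity in period 1 is $\Lambda$.
- Store $i$, supplied by depot $i$, has a demand at the smallest rank of each round. This demand is the sum of $M^r$ over the round.

Store orders cost 1, and everything else is free. The total capacity of the source equals the total demand, so it is fully used.

Suppose that $\kappa$ sets form a cover. At each rank $r$, send $M^r$ units to a depot of the cover whose set contains the element of $r$. Send every depot the balance of its $\Lambda$ units in period 1. The stores of the cover order each demand when it is due, and the others order everything in period 1. For every $r$, a depot receives no more at ranks $1,\dots,r$ than it ships at those ranks, so its stock is nonnegative. The cost is at most $m+\kappa m\le2\kappa m$.

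Conversely, consider a feasible policy and a rank $r$. Let $Z_i$ be the quantity received by depot $i$ at ranks $1,\dots,r$. Since no stock remains at the end, three inequalities hold:

- $\sum_iZ_i\ge M^r$;
- $Z_i$ is at most the capacity of depot $i$ at these ranks;
- $Z_i$ is at most the quantity ordered by store $i$ at these ranks.

If $F_i$ misses the element of $r$, then $Z_i\le\sum_{r'<r}M^{r'}$. The same bound holds if store $i$ does not order in the round of $r$, since its orders in lower rounds cannot exceed its demand in those rounds. By $(*)$, the stores that order in any given round form a cover. A policy of cost $\mathscr C$ thus yields a cover of size at most $\mathscr C/m$, and a guarantee of $\theta$ gives $2\theta$ for set cover.

It remains to make the capacities constant. Raise the capacity of each depot to $\Lambda$ in all periods, and give it an extra store with free orders whose demand equals the increase. Add these demands to the capacity of the source. Then raise that capacity to $2m\Lambda$ in the same way, with one more free store.

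The policy above extends by serving the extra stores just in time. For the converse, subtract from $Z_i$ the demand of the extra store of depot $i$ at ranks $1,\dots,r$. No store orders more than its demand at these ranks, so the three inequalities remain valid. □

## 7. Perspectives

The main remaining case is a capacitated warehouse whose retailers hold stock more cheaply than it does, at different rates. It contains multi-item capacitated lot sizing with unequal holding rates. In that case postponing a shipment can increase the cost, so the covering formulation of §3 no longer captures the objective. It would also be useful to find a combinatorial algorithm with a small constant for the setting of Theorem 1.

## Appendix A: Proof of Lemma 1, §3.1

Let $\varphi$ be $p^0_t$ for the capacity blocks of period $t$, or $h^0_t$ for its storage blocks. Let $\xi_0$ be the largest integer in $[0,D]$ with $\varphi(\xi_0)=0$. If $\xi_0>0$, create a free block of size $\xi_0$.

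For $k=1,2,\dots$, proceed as long as $\xi_{k-1}<D$ and $\varphi(\xi_{k-1}+1)$ is finite. Let $c_k$ be the least power of two that is at least $\varphi(\xi_{k-1}+1)$. Find by binary search the largest $\xi_k\le D$ with $\varphi(\xi_k)\le c_k$. Create a block of size $\xi_k-\xi_{k-1}$ and cost $c_k$.

The $c_k$ are distinct powers of two of polynomial encoding length, so there are polynomially many blocks. They have two properties.

- Any set of these blocks with total size $\xi$ costs at least $\varphi(\xi)$. Indeed, if $k$ is its largest index, then $\xi\le\xi_k$.
- Any $\xi\le D$ with $\varphi(\xi)$ finite is covered by blocks of cost at most $4\varphi(\xi)$. Indeed, if $\xi_{k-1}<\xi\le\xi_k$, the blocks up to index $k$ cost less than $2c_k<4\varphi(\xi)$.

*(a)* Let $Q_t$ and $U_t$ be the total sizes of the capacity and storage blocks of period $t$ in $Y$, with $U_0=0$. Define
$$X^0(t)=\max_{s\ge t}\Big\{X_\tau(s)-\sum_{u=t+1}^sQ_u\Big\}.$$
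Then $X^0\ge X_\tau$ and
$$X^0(t-1)=\max\{X_\tau(t-1),\,X^0(t)-Q_t\}. \tag{10}$$
The order in period $t$ thus lies in $[0,Q_t]$. By (1), $X^0(0)=0$ and $X^0(t)-D(t)\le U_t$. The first property gives the cost bound.

*(b)* Use the second property to cover each $q^0_t$ by capacity blocks and each $X^0(t)-D(t)$ by storage blocks. Then
$$a(Y\cap O(t,s))\ge X^0(s)-D(t)\ge X_\tau(s)-D(t).\qquad\square$$

## Appendix B: Proof of Lemma 4, §4.1

For each retailer $i$, we build a partition whose cumulative orders are at most $X^i$. This gives $X_\tau\le X$ and bounds the holding costs.

Under (R2), start a lot in period 1 and in every ordering period. For $t$ in a lot $[u,v)$, we have $D^i(v-1)\le X^i(v-1)=X^i(t)$. Every lot of positive size starts in an ordering period, so the procurement cost does not increase.

Under (R1), represent the order of period $t$ by the interval $(X^i(t-1),X^i(t)]$, and its smoothed demand by $(\bar D^i(t-1),\bar D^i(t)]$. A period with positive smoothed demand is *split* if its demand interval lies in no single order interval.

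Start a lot in period 1 and in every split period. For each order interval $W$, also start a lot in the first period, if any, whose nonempty demand interval lies in $W$. A lot of positive size then carries either the demand of one split period, or demand contained in one order interval $W$.

In the first case, the cumulative quantity during the lot $[u,v)$ is $\bar D^i(u)\le X^i(u)$. In the second case, $X^i(u)\ge\bar D^i(u)$ exceeds the left end of $W$. Since $X^i(u)$ is an endpoint of an order interval, it is at least the right end of $W$, and hence at least $\bar D^i(v-1)$.

A lot of the second kind has procurement cost at most $p^i(|W|)$. A split period has $\bar d^i_t\le C^i$. By subadditivity, its procurement cost is at most the sum of $p^i(|W|)$ over the order intervals that meet its demand. Each order interval meets at most two split periods, so it is charged at most three times in all. □
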